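# Polynomial Tests That Beat the Tensor PCA Threshold Are NP-Hard to Evaluate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-degree method predicts that a testing problem requiring polynomials of degree $D$ requires time roughly $n^D$. This is a heuristic even for tests that are themselves polynomials, since many polynomials of high degree are easy to compute. For order-$p$ tensor PCA, we derive the prediction for polynomial tests from worst-case complexity assumptions.

There is a constant $c>0$ such that, for every $\delta>0$, *every* polynomial of degree at most $n^c$ that separates the planted and null models at signal strength $n^{-p/4-\delta}$ is NP-hard to evaluate to high precision, even on random inputs. The reduction is non-uniform. Under the non-uniform exponential time hypothesis, we obtain the nearly tight lower bound $n^{D^{1-\varepsilon}}$ for tests of degree at most $n^{c(\varepsilon)}$, and we rule out polynomial time at any signal strength $o(n^{-p/4})$. We assume no symmetry or other structure of the polynomial, or of the circuit that evaluates it.

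## Overview

In tensor PCA [RM14], one must decide whether a Gaussian tensor of order $p$ contains a rank-one spike. Known polynomial-time algorithms need signal strength of order $n^{-p/4}$, far more than exhaustive search needs. Kunisky, Wein and Bandeira [KWB19, Theorem 3.3] showed that at signal strength $n^{-p/4}D^{(2-p)/4}$, the low-degree likelihood ratio begins to diverge at degree $\Theta(D)$. Following [Hop18], they read this as a prediction that detection takes time $n^{\tilde\Theta(D)}$.

They also point out two weaknesses of such predictions. First, average-case hardness of this kind is not known to follow from $\mathsf P\ne\mathsf{NP}$. Second, degree is only a proxy for time: spectral methods and color coding compute some polynomials of large degree quickly (see, e.g., [HS17, KM26]). A low-degree bound therefore leaves open that some polynomial of degree $10D$ or $D^{10}$ solves the problem and, like the determinant, happens to have a fast algorithm.

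We exclude this possibility, up to degree $n^c$, under standard worst-case assumptions. We show that any polynomial with a nontrivial advantage can be used to solve worst-case constraint satisfaction problems on $D^{1-\varepsilon}$ variables. To our knowledge, this is the first derivation of the tensor PCA threshold from NP-hardness for a general class of tests. The closest earlier work includes:

- lower bounds against the sum-of-squares hierarchy [HKP+17];
- reductions to tensor PCA from other *average-case* problems [BB20], which apply to all algorithms;
- proofs that certain classes of tests are no stronger than low-degree polynomials [KWB19, HKK+26, CL26, BW27], which give no lower bound at degrees where some polynomial succeeds;
- hardness of *particular* polynomials, such as linear combinations of subgraph counts of large treewidth [Mar10, CDM17] and clique counts in random graphs [BBB19].

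Our starting intuition, that highly connected networks are expensive to evaluate, comes from the last of these. The difficulty is that we know nothing about our polynomial except its mean and variance. Its hard part may be an exponentially small fraction of it, and the remainder is arbitrary.

Section 1 states the results. Section 2 finds a highly connected network inside any successful test. Section 3 embeds a prescribed constraint graph in this network, and Section 4 completes the reduction. Section 5 discusses its scope and limitations. Three self-contained lemmas and the corollaries are proved in Appendix A.

## 1 Main Results

### 1.1 The Model

Fix $p\ge3$ and a subgaussian distribution $\pi$ with mean 0 and variance 1, such as the Rademacher distribution.

**Definition 1.1 (Spiked Tensor Model).** Let $Z\in(\mathbb R^n)^{\otimes p}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $x\in\mathbb R^n$ independently have i.i.d. entries drawn from $\pi$.

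- Under $\mathbb P$, the observation is $Y=\lambda x^{\otimes p}+Z$.
- Under $\mathbb Q$, the observation is $Y=Z$.

We describe the signal strength by a number $D$ such that
$$0\le\lambda\le n^{-p/4}D^{(2-p)/4}.\tag{1}$$

**Definition 1.2.** A *polynomial test* is a real polynomial $f$ with $\mathbb E_{\mathbb Q}f=0$ and $\mathbb E_{\mathbb Q}f^2=1$. Its *advantage* is $\mathbb E_{\mathbb P}f$. An *evaluator* for $f$ is a Boolean circuit that, given the entries of $Y\sim\mathbb Q$ to $n$ binary places, outputs $f(Y)$ to within $2^{-\sqrt n}$ with probability at least $1-1/n$. We write $\mathrm{size}(f)$ for the least size of an evaluator.

The usual notions of success, weak and strong separation, both require advantage $\Omega(1)$ after normalization.

**Definition 1.3.** A *$(\Delta,\gamma)$-pattern* is a loopless $\Delta$-regular multigraph $P$, on $K$ vertices, in which every set $S$ of at most $K/2$ vertices has at least $\gamma|S|$ outgoing edges. An instance of $\mathsf{Gap}(P,q)$ gives a relation $\Psi_e\subseteq[q]^2$ for each edge $e$. The task is to distinguish instances in which some assignment $V(P)\to[q]$ satisfies all relations from those in which every assignment violates at least $\gamma K$ of them.

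### 1.2 The Reduction and Its Consequences

**Theorem 1.4.** Fix $\varepsilon\in(0,1)$, $\Delta$ and $\gamma>0$. There are constants $c,B,D_0,n_0>0$ for which the following holds. Let $n\ge n_0$ and $D\ge D_0$, and assume (1). Let $f$ be a polynomial test of degree at most $n^c$ and advantage at least $D^{-c}$. Then, for every $(\Delta,\gamma)$-pattern $P$ on $K\le D^{1-\varepsilon}$ vertices and every $q\le n^c$, the problem $\mathsf{Gap}(P,q)$ has a circuit of size $n^B\cdot\mathrm{size}(f)$.

Combining this with known probabilistically checkable proofs (PCPs) gives two corollaries. The *non-uniform exponential time hypothesis (ETH)* states that, for some $\delta_0>0$, 3SAT with $w$ variables and clauses has no circuit family of size $O(2^{\delta_0w})$.

**Corollary 1.5.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. There is $c>0$ such that, for every $\delta>0$ and $\lambda\le n^{-p/4-\delta}$, no sequence of polynomial tests of degree at most $n^c$ has both advantage $\Omega(1)$ and size $n^{O(1)}$.

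**Corollary 1.6.** Assume non-uniform ETH. For every $\varepsilon>0$ there are $c,D_0>0$ for which the following holds. Suppose (1) holds, where $D$ is either a constant at least $D_0$ or $n^\delta$ for a constant $\delta>0$. Then every sequence of polynomial tests $f_n$ of degree at most $n^c$ and advantage at least $D^{-c}$ satisfies
$$\mathrm{size}(f_n)\ge n^{D^{1-\varepsilon}}$$
for infinitely many $n$. In particular, if $\lambda=o(n^{-p/4})$, no sequence of degree at most $n^c$ has both advantage $\Omega(1)$ and size $n^{O(1)}$.

The key point is that $c$ does not depend on $\delta$. When equality holds in (1), polynomials of degree $O(D)$ do succeed [KWB19, BW27], so for small $\delta$ the class we consider contains many successful tests. The corollaries say that all of them are expensive. Term-by-term evaluation and the Kikuchi algorithms [WEM19] take time $n^{\tilde O(D)}$, so Corollary 1.6 is tight up to $\varepsilon$.

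### 1.3 The Proof, Informally

Let $d\approx n^c$. Contracting two tensor indices gains a power of $n$, while choosing *which* indices to contract costs only a power of $d$. We use this imbalance three times.

First, we expand $f$ in tensor networks. Poorly connected networks are too few to explain the advantage, so $f$ has noticeable weight on a highly connected network $H$.

Second, isolating the coefficient of $H$ could take $2^d$ evaluations, so we instead evaluate $f$ at a random tensor built from $H$. The second moment there is a positive sum over partial covering graphs of $H$, and nearly complete covers dominate it. Each of these contains most of $P$, routed along short paths. This yields an efficiently computable polynomial $\Phi$ of degree $K$ whose correlation with the network $P$ is $d^{-O(K)}$.

Third, we evaluate $\Phi$ at an encoding of the given instance. In an unsatisfiable instance, each of $\Omega(K)$ violations loses a power of $n$. This outweighs the factor $d^{O(K)}$.

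**Conventions.** We work under the hypotheses of Theorem 1.4, write $E=E(P)$, and set
$$d=\lceil n^c\rceil,\qquad R=D^{1-\varepsilon/2},\qquad\theta=D^{-\varepsilon/10},\qquad\beta=\lambda n^{p/4}.$$
The letter $C$ denotes constants that may change from line to line. They depend on $p,\varepsilon,\Delta,\gamma$, but **not on $c$**. We choose $c$ small, then $D_0$ large, then $n_0$ large.

## 2 The Diagram Expansion of a Polynomial Test

### 2.1 Basic Notions

We use tensor network notation, as in [KMW24]. A *diagram* $H$ on a vertex set $V$ is a partial matching of the *legs* $V\times[p]$. Matched pairs are *bonds*, and unmatched legs are *open*. We view $H$ as a multigraph, possibly with loops. It has $|H|$ bonds, $\ell(H)=p|V|-2|H|$ open legs, and $k(H)$ components.

The derivative $\nabla^sf$ has one index in $[n]$ for each leg in $[s]\times[p]$. Let $\operatorname{tr}_H$ contract each bonded pair of indices. Tensors carry the Frobenius norm, and tensor-valued polynomials in $Y$ carry the associated $L^2(\mathbb Q)$ norm. The *mass* of a diagram on $[s]$ is
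$$\nu(H)=n^{-|H|}\,\|\operatorname{tr}_H\nabla^sf\|^2.$$
For any polynomial $h$, the Hermite and Taylor expansions give
$$\|h\|^2=\sum_j\frac{\|\mathbb E_{\mathbb Q}\nabla^jh\|^2}{j!},\qquad\mathbb E\,h(Z+X)=\sum_j\frac{\langle\mathbb E_{\mathbb Q}\nabla^jh,X^{\otimes j}\rangle}{j!}.\tag{2}$$

The following bound rests on the same calculation as the monogamy of entanglement.

**Lemma 2.1.** For $1\le s\le d$,
$$\frac1{s!}\sum_{H\text{ on }[s]}(pd)^{-k(H)-\ell(H)}\,\nu(H)\le e^3.$$

*Proof.* Let $F_j=\mathbb E_{\mathbb Q}\nabla^jf$. For legs $l,l'$, let $\Pi_{ll'}$ project the corresponding two factors onto $n^{-1/2}\sum_ie_i\otimes e_i$. Let $\Pi_H$ be the product of these projections over the bonds of $H$. By (2), $\nu(H)=\sum_{j\ge s}\|\Pi_HF_j\|^2/(j-s)!$. Since $F_j$ is symmetric, the sum in the lemma equals
$$\sum_j\frac1{j!}\Big\langle F_j,\ \sum_H(pd)^{-k(H)-\ell(H)}\,\Pi_HF_j\Big\rangle,$$
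where $H$ now ranges over diagrams on $s$-subsets of $[j]$. As $\|f\|=1$, it suffices to bound the inner operator by $e^3$.

Fix $S\subseteq[j]$, and consider all diagrams whose vertex set contains $S$ and whose components all meet $S$. Each is generated exactly once by exploring from $S$: take the first undecided leg $l$ of a vertex reached so far, and either declare it open or bond it to another undecided leg $l'$.

Since $\|\Pi_{ll'}\Pi_{ll''}\|_{\rm op}=1/n$ for $l'\ne l''$, we have $\|\sum_{l'}\Pi_{ll'}\|_{\rm op}\le1+pd/n$. After each choice, the operator summing over later choices is positive semidefinite and acts only on the remaining legs. By induction, these diagrams satisfy
$$\Big\|\sum_H(pd)^{-\ell(H)}\Pi_H\Big\|_{\rm op}\le\Big(1+\frac{pd}n+\frac1{pd}\Big)^{pd}\le e^2.$$
Every $H$ occurs for some $S$ with $|S|=k(H)$, and $\sum_S(pd)^{-|S|}\le e$. ∎

### 2.2 Skeletons

**Definition 2.2.** A multigraph is *sparse* if every set $S$ of at most $R$ vertices spans at most $1.1|S|$ edges. A *skeleton* of $H$ is a subgraph that is a subdivision of a sparse multigraph $\Gamma$ of minimum degree at least 3. The vertices of $\Gamma$ are its *branch vertices*. Let $t(H)\ge0$ be the largest number of branch vertices in a skeleton, allowing the empty skeleton.

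The quantity $t(H)$ is additive over components. The next lemma, proved in Appendix A.1, says that diagrams with small skeletons are rare.

**Lemma 2.3.** For $s\le d$, at most $s!\,\Xi^sd^{Ct}$ diagrams on $[s]$ have $t(H)\le t$, where $\Xi=CR^{(p-2)/2}$.

By (1) and the choice of $R$, for large $D_0$ we have
$$\beta^2\Xi\le\theta^2,\qquad\Xi\le\theta^{-C}.\tag{3}$$

### 2.3 Finding a Heavy Diagram

Call a diagram *plain* if it has no open legs and $t(H)=0$.

**Proposition 2.4.** For some $s\le d$, there is a diagram $H$ on $[s]$ with no plain component such that $t=t(H)\ge1$ and
$$n^{-\ell(H)}\,\nu(H)\ge d^{-Ct}.$$

*Proof.* The moment–cumulant formula gives $\mathbb E\,x^{\otimes pj}=\sum_\rho\kappa_\rho\delta_\rho$. Here $\rho$ ranges over partitions of the legs without singletons, $\delta_\rho$ is the indicator that indices agree within blocks, and $\kappa_\rho$ is the corresponding product of cumulants of $\pi$. We have $\kappa_2=1$ and $|\kappa_b|\le b!\,C_\pi^b$. Let $H(\rho)$ be the diagram whose bonds are the blocks of size two.

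We first sum out the plain components. Define
$$\Lambda(h)=\sum_{i=0}^d\frac{\lambda^i}{i!}\sum_{H\text{ plain on }[i]}\operatorname{tr}_H\mathbb E_{\mathbb Q}\nabla^ih.$$
For a perfect matching $H$ of $pi$ legs, the sum of $\langle\delta_H,\delta_{H'}\rangle$ over all perfect matchings $H'$ is $n(n+2)\cdots(n+pi-2)\le2n^{pi/2}$. Hence (2), Cauchy–Schwarz, Lemma 2.3 and (3) give
$$|\Lambda(h)-\mathbb E_{\mathbb Q}h|^2\le\|h\|^2\sum_{i\ge1}2(\beta^2\Xi)^i\le4\theta^2\|h\|^2.$$
Separating the plain components of each $H(\rho)$ in (2) yields
$$\mathbb E_{\mathbb P}f=\sum_{s\ge0}\frac{\lambda^s}{s!}\sum_\rho\kappa_\rho\,\Lambda\big(\langle\nabla^sf,\delta_\rho\rangle\big),$$
where now $H(\rho)$ is a diagram on $[s]$ with no plain component. The term $s=0$ is at most $2\theta$.

Suppose $H=H(\rho)$ has $\ell$ open legs. Then $\rho$ has at most $\ell/3$ larger blocks, so
$$\|\langle\nabla^sf,\delta_\rho\rangle\|\le n^{\ell/6+|H|/2}\sqrt{\nu(H)}=n^{ps/4-\ell/12}\sqrt{\nu(H)}.$$
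The sum of $|\kappa_\rho|$ over all $\rho$ with $H(\rho)=H$ is at most $\ell^\ell\,\ell!\,C_\pi^\ell\le d^{3\ell}$.

Let $\Sigma_{s,t,\ell}=\frac1{s!}\sum\nu(H)$, summed over diagrams on $[s]$ with no plain component, $t(H)=t$ and $\ell(H)=\ell$. By Cauchy–Schwarz and Lemma 2.3,
$$\mathbb E_{\mathbb P}f\le2\theta+2\sum_{s\ge1}\sum_{t,\ell\ge0}\theta^sd^{Ct}n^{-\ell/13}\sqrt{\Sigma_{s,t,\ell}}.$$
If every summand were at most $\theta^{s/2}2^{-t-\ell}$, the advantage would be at most $20\sqrt\theta<D^{-c}$. So some triple satisfies
$$\Sigma_{s,t,\ell}\ge\theta^{-s}d^{-Ct}n^{\ell/7}.$$

The diagrams in this sum have $1\le k(H)\le t+\ell$, so Lemma 2.1 gives $\Sigma_{s,t,\ell}\le d^{C(t+\ell)}$. Comparing the two bounds,
$$\theta^{-s}n^{\ell/8}\le d^{Ct}.$$
It follows that $t\ge1$, that $n^\ell\le d^{Ct}$, and by (3) that $\Xi^s\le d^{Ct}$. By Lemma 2.3, some diagram in the sum has mass at least $\Sigma_{s,t,\ell}\,\Xi^{-s}d^{-Ct}\ge d^{-Ct}$. ∎

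We fix this $H$ from now on, along with $s$, $t$, and a skeleton with $t$ branch vertices that subdivides a multigraph $\Gamma$.

## 3 Embedding the Pattern

### 3.1 Routing in Sparse Graphs

**Lemma 3.1.** Let $G$ be a sparse multigraph with $v$ vertices, where $1\le v\le d$, with maximum degree at most $p$ and at least $1.4v$ edges. Then there is an injection $\phi:V(P)\to V(G)$ with the following property. For all but $cK$ edges of $P$, the images of the endpoints can be joined by a path of length at most $C\log d$, so that each vertex of $G$ lies on at most $2\Delta$ of these paths.

The proof is in Appendix A.2. The length bound matters because there are only $d^C$ paths of that length from a given vertex.

### 3.2 Covers and Plans

Let $m=\lfloor\sqrt n\rfloor$.

**Definition 3.2.** A *cover* is a pair $(\sigma,M)$, where $M$ is a diagram on $[s]$ and $\sigma:[s]\to V(H)$. We require that the map $(x,i)\mapsto(\sigma(x),i)$ sends each bond of $M$ onto a bond of $H$, and that exactly $t$ vertices are sent to branch vertices. The *weight* of the cover is
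$$w(\sigma,M)=\frac1{s!}\|\operatorname{tr}_M\nabla^sf\|^2\,m^{\ell(M)/2}=\frac{n^{ps/2}}{s!}\,\nu(M)\Big(\frac mn\Big)^{\ell(M)/2}.$$
Let $\mathcal Z$ be the total weight of all covers.

**Definition 3.3.** A *plan* consists of:

- a branch vertex $h_v$ for each $v\in V(P)$;
- a set $E'\subseteq E$ omitting at most $cK$ edges;
- for each $uv\in E'$, a non-backtracking walk in $H$ from $h_u$ to $h_v$ of positive length less than $d$, called a *wire*.

A cover *realizes* the plan if there are distinct vertices $x_v\in\sigma^{-1}(h_v)$ such that each wire $uv$ lifts to a path from $x_u$ to $x_v$ in $M$, with at most $2\Delta$ of these paths through any vertex.

**Proposition 3.4.** We have $\mathcal Z\ge1$ and $K\le t$. Moreover, some plan is realized by covers of total weight at least $d^{-CK}\mathcal Z$.

*Proof.* The $s!$ relabelings of $H$ are covers, so Proposition 2.4 gives
$$\mathcal Z\ge n^{ps/2}d^{-Ct}\ge1.$$

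Consider a cover with $\ell$ open legs. A component of $M$ without open legs maps onto a component of $H$ without open legs, and such a component contains a branch vertex. Thus $k(M)\le t+\ell$. Given $M$, the map $\sigma$ is determined by one value per component. By Lemma 2.1, covers with $\ell$ open legs have total weight at most
$$n^{ps/2}\,d^{C(t+\ell)}\,n^{-\ell/4}\le n^{ps/2}d^{Ct}n^{-\ell/5}.$$
For small $c$, the sum of this over $\ell>t/10$ is at most $\mathcal Z/2$.

Now take a cover with $\ell\le t/10$. Form a multigraph $G$ on the $t$ vertices lying above branch vertices, whose edges are the complete lifts of the subdivided edges of $\Gamma$. From each vertex, at least three lifts can be attempted. An attempt fails only at an open leg, from which it can be retraced uniquely. Hence $G$ has at least $(3t-\ell)/2\ge1.4t$ edges.

The graph $G$ is also sparse. Indeed, suppose a set of at most $R$ vertices has $a_u$ vertices above each $u\in V(\Gamma)$. It spans at most
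$$\sum_{uv\in E(\Gamma)}\min(a_u,a_v)=\sum_{i\ge1}e_\Gamma(\{u:a_u\ge i\})\le1.1\sum_ua_u$$
edges, where $e_\Gamma(S)$ counts the edges spanned by $S$.

Apply Lemma 3.1 to $G$. This shows $K\le t$, and projecting the paths by $\sigma$ gives a plan realized by the cover. Each wire comes from a walk of length at most $C\log d$ in $\Gamma$, so at most $d^{CK}$ plans arise. The result follows by the pigeonhole principle. ∎

## 4 From Testing to Constraint Satisfaction

Let $r=\lfloor n^{1/(8\Delta)}\rfloor$. Introduce variables $T=(T_v)_{v\in V(P)}$, where $T_v\in(\mathbb C^r)^{\otimes\Delta}$ has one factor for each edge at $v$. For a homogeneous polynomial $\Phi(T)$ of degree $K$, let $\operatorname{tr}_P\Phi$ be the contraction of the tensor $\nabla_{T_1}\cdots\nabla_{T_K}\Phi$ along the edges of $P$. We always have $|\operatorname{tr}_P\Phi|\le r^{|E|/2}\|\nabla^K\Phi\|$. We will extract from $f$ a polynomial that comes close to equality.

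**Proposition 4.1.** There are tensors $Z,W_0,W_1\in(\mathbb C^n)^{\otimes p}$ and a linear map $W_2$ into this space, all with entries bounded by $n^C$, such that the coefficient
$$\Phi(T)=\big[y_0^{s-t}y_1^{t-K}y_2^K\big]\ f\big(Z+y_0W_0+y_1W_1+y_2W_2(T)\big)\tag{4}$$
satisfies
$$|\operatorname{tr}_P\Phi|\ge\max\Big\{\tfrac12,\ d^{-CK}r^{|E|/2}\,\|\nabla^K\Phi\|\Big\}.$$

### 4.1 The Construction

Fix the plan from Proposition 3.4. A wire of length $L$ has $L+1$ *stops*, located at vertices of $H$, and $L$ *links*, located on bonds. Stops and links of different wires, or from different steps of one wire, count as distinct even when their locations agree.

**Types.** A *type* is a triple $(h,S,v)$, where $h\in V(H)$, the set $S$ consists of at most $2\Delta$ stops located at $h$, and $v\in V(P)\cup\{*\}$. If $v=*$, we require that $S$ contain no end of a wire. Otherwise the type is *terminal*. In that case we require that $h=h_v$ and that the wire ends in $S$ be exactly those belonging to $v$.

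**Glues.** The $i$th leg of a type has a *glue* $(b,J)$. Here $b$ is the bond or open leg of $H$ containing $(h,i)$, and $J$ is the set of links attached through this leg to stops in $S$. Thus $|J|\le2\Delta$. The leg also inherits a *sign* from $H$, where we give opposite signs to the two legs of each bond, and the sign $+$ to open legs.

A glue has $m$ *labels* if $J=\emptyset$, and $m_0=d^{13}$ labels otherwise. We write $m_l$ for the number of labels available to a leg $l$. For each glue and each of its labels, draw an independent standard complex Gaussian vector in $\mathbb C^n\otimes(\mathbb C^r)^{\otimes J}$.

**Tiles.** A *tile* $\tau$ is a type together with a label for each leg. There are at most $n^C$ tiles. We define $G_\tau\in(\mathbb C^n)^{\otimes p}$ in three steps.

1. Take the tensor product of the $p$ labeled vectors, multiplying the vector on leg $l$ by $m_l^{-1/4}$ and conjugating it if the sign is negative.
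2. At each stop in $S$ that is not a wire end, contract the two factors $\mathbb C^r$ belonging to its links.
3. If the type is terminal, contract the factor at each wire end with the corresponding factor of $T_v$. Contract the factors of $T_v$ for edges outside $E'$ with the basis vector $e_1$.

Draw $Z\sim\mathbb Q$ and independent standard complex Gaussians $\xi_\tau$. Split $\sum_\tau\xi_\tau G_\tau$ as $W_0+W_1+W_2(T)$. The three parts contain, respectively, the tiles away from branch vertices, the non-terminal tiles at branch vertices, and the terminal tiles. Then (4) reads
$$\Phi(T)=\frac1{s!}\sum_{\tau_1,\dots,\tau_s}\xi_{\tau_1}\cdots\xi_{\tau_s}\,\nabla^sf(Z)[G_{\tau_1},\dots,G_{\tau_s}],\tag{5}$$
summed over sequences with $t$ tiles at branch vertices, $K$ of them terminal.

### 4.2 Computing the Second Moments

Call a partial matching of legs *compatible* if it only joins legs with equal glues and opposite signs. The following consequence of Wick's formula is proved in Appendix A.3.

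**Lemma 4.2.** Fix a sequence of $s$ types. Let $A$ be a multilinear map into a Hilbert space, with one argument for each leg. For a labeling $a$ of the legs, let $g_a$ be the list of labeled Gaussian vectors, conjugated on negative legs. Then
$$\sum_a\mathbb E\|A(g_a)\|^2\prod_lm_l^{-1/2}\qquad\text{and}\qquad\sum_{M\text{ compatible}}\|\operatorname{tr}_MA\|^2\prod_{l\text{ open in }M}m_l^{1/2}$$
are within a factor 2 of each other.

*Proof of Proposition 4.1.* Apply either $\operatorname{tr}_P$ or $\nabla^K$ to (5). For coefficients $c_{\vec\tau}$ that are symmetric in the tiles, orthogonality of monomials in $\xi$ gives
$$\mathbb E_\xi\Big\|\frac1{s!}\sum_{\vec\tau}\xi_{\tau_1}\cdots\xi_{\tau_s}c_{\vec\tau}\Big\|^2=\frac1{s!}\sum_{\vec\tau}\|c_{\vec\tau}\|^2.$$
For each sequence of types, we sum over labels using Lemma 4.2, treating the expectation over $Z$ as part of the Hilbert space norm.

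Up to a factor 2, the result is a sum of nonnegative terms, indexed by a sequence of types and a compatible $M$. Each such pair determines a cover $(\sigma,M)$, and we call it a *decoration* of that cover. The tensor $\operatorname{tr}_MA$ is the product of $\operatorname{tr}_M\nabla^sf$ and a tensor formed from the factors $\mathbb C^r$.

**The trace.** If a cover realizes the plan, decorate it with its lifted wires. Open legs then carry no links. After applying $\operatorname{tr}_P$, each wire closes into a loop and contributes a factor $r$, while each edge outside $E'$ contributes 1. This decoration therefore contributes $r^{2|E'|}w(\sigma,M)$. By Proposition 3.4 and $r^c\le d$,
$$\mathbb E|\operatorname{tr}_P\Phi|^2\ge d^{-CK}r^{2|E|}\mathcal Z\ge1.\tag{6}$$

**The norm.** Consider any decoration in which $z$ open legs carry links. The bonds of $M$ join its stops into *segments*, meaning maximal runs of consecutive stops of one wire. A segment cannot close up, since it advances along its wire. Each end of a segment is at a terminal or at an open leg, so the number of segments is at most
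$$\frac{\Delta K+2\Delta z}2=|E|+\Delta z.$$
Each segment contributes an identity matrix, of squared norm $r$. Passing from a coefficient tensor to $\nabla^K$ multiplies the norm by at most $K!$. So the decoration contributes at most
$$w(\sigma,M)\,(K!)^2\,r^{|E|+\Delta z}\,(m_0/m)^{z/2}.$$

Given the cover, a segment is determined by its first stop and the vertex holding that stop. A decoration is determined by its segments and the positions and identities of its terminals. Each cover thus has at most $d^{C(K+z)}$ decorations with a given $z$. For small $c$ we have $d^Cr^\Delta\sqrt{m_0/m}\le1/2$, and summing over $z$ gives
$$\mathbb E\|\nabla^K\Phi\|^2\le d^{CK}r^{|E|}\mathcal Z.\tag{7}$$

**Fixing the randomness.** Let $\omega$ list all of the Gaussian coordinates, of which there are at most $n^C$. We have $|\operatorname{tr}_P\Phi|\le(n+\|\omega\|_\infty)^{Cd}$, so the event $\|\omega\|_\infty>n$ contributes $o(1)$ to (6). Hence some outcome with $\|\omega\|_\infty\le n$ satisfies
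$$|\operatorname{tr}_P\Phi|^2\ge\frac14\,\mathbb E|\operatorname{tr}_P\Phi|^2\cdot\Big(1+\frac{\|\nabla^K\Phi\|^2}{\mathbb E\|\nabla^K\Phi\|^2}\Big).$$
By (6) and (7), this outcome has the required properties. ∎

### 4.3 Proof of Theorem 1.4

Fix $\Phi$ from Proposition 4.1. It does not depend on the relations $(\Psi_e)$ of the instance.

Orient the edges of $P$. For each edge $e$ and pair $y\in\Psi_e$, draw a standard complex Gaussian vector $g_{e,y}\in\mathbb C^r$. A *view* at $v$ is a choice of $y_e\in\Psi_e$ for each edge $e$ at $v$, all giving $v$ the same value. There are at most $Kq^{\Delta+1}\le d^C$ views. Draw a standard complex Gaussian $\zeta_\tau$ for each view $\tau$, and set
$$T_v=\sum_{\text{views }\tau\text{ at }v}\zeta_\tau\bigotimes_{e\ni v}g_{e,y_e},$$
where $g_{e,y_e}$ is conjugated if $v$ is the head of $e$.

**Satisfiable instances.** A satisfying assignment gives a view $\tau_v$ at each vertex. The coefficient of $\prod_v\zeta_{\tau_v}$ in $\Phi(T)$ has mean $\operatorname{tr}_P\Phi$. By orthogonality of monomials in $\zeta$, we get $\mathbb E|\Phi(T)|^2\ge|\operatorname{tr}_P\Phi|^2$.

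The Carbery–Wright inequality [CW01] states that a nonzero real polynomial $Q$ of degree at most $j$ in Gaussian variables satisfies $\Pr\{|Q|\le u\|Q\|_{L^2}\}\le Cju^{1/j}$. We apply it to the real or imaginary part of $\Phi(T)$, with $j=(\Delta+1)K$. Since $K\le d$, with probability at least $0.9$,
$$|\Phi(T)|\ge d^{-C_1K}|\operatorname{tr}_P\Phi|,\tag{8}$$
for a constant $C_1$ independent of $c$.

**Instances with at least $\gamma K$ violations.** Expand $\Phi(T)$ over sequences of $K$ views, and expand each term into Wick products of the vectors $g_{e,y}$, as in Appendix A.3. This produces at most $d^{CK}$ terms. Each is indexed by a sequence of views and a partial matching $M$ of their $\Delta K$ legs, where $M$ only pairs a vector with its own conjugate. The term has $L^2$ norm at most $d^{CK}r^{|M|/2}\|\nabla^K\Phi\|$.

We claim that $M$ has $\ell\ge\gamma'K$ open legs, where $\gamma'=\gamma/(1+\Delta/\gamma)$. Let $a_v$ be the number of views at $v$ in the sequence, and let $\mu$ be an integer median of the $a_v$. Applying the expansion of $P$ to the level sets of $a$,
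$$\gamma\sum_v|a_v-\mu|\le\sum_{uv\in E}|a_u-a_v|\le\ell.$$
If $\mu\ne1$, then $\sum_v|a_v-\mu|\ge K$, because $\sum_va_v=K$. So in either case, at most $\ell/\gamma$ vertices have $a_v\ne1$.

Give each vertex with $a_v=1$ the value of its view, and give the other vertices arbitrary values. An edge between two vertices of the first kind is satisfied whenever its legs are matched. At most $\Delta\ell/\gamma+\ell$ edges are therefore violated, which proves the claim.

Since $|M|=|E|-\ell/2$, Proposition 4.1 now gives
$$\|\Phi(T)\|_{L^2}\le d^{CK}r^{-\gamma'K/4}\,|\operatorname{tr}_P\Phi|.$$
For small $c$, Markov's inequality shows that with probability at least $0.9$, the value $|\Phi(T)|$ is at most half the right side of (8).

**Computing $\Phi(T)$.** It remains to approximate $\Phi(T)$ to within $d^{-C_1K}/10$. We build the data of Proposition 4.1 and the threshold (8) into the circuit, to polynomially many digits.

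Split $W_0,W_1,W_2(T)$ into real and imaginary parts, and interpolate (4) on the grid $\{0,\dots,d\}^6$. This expresses $\Phi(T)$ as a linear combination of $(d+1)^6$ values $f(Y)$, with coefficients bounded by $d^{Cd}$. The tensors $Y$ are real and, with probability $1-o(1)$, have entries bounded by $n^C$.

We obtain each $f(Y)$ by Lipton's random self-reduction [Lip91]. Draw $Z'\sim\mathbb Q$, run the evaluator on $(1-u)Z'+uY$ for $u=0,n^{-C_2},\dots,dn^{-C_2}$, and extrapolate to $u=1$. For a large constant $C_2$, each query is within total variation distance $1/n$ of $\mathbb Q$. So all $(d+1)^7$ answers are accurate with probability $1-o(1)$. The final error is at most $n^{Cd}2^{-\sqrt n}$, which is small enough. Polynomially many digits suffice for all sampling and arithmetic.

We obtain a randomized circuit of size $n^C\cdot\mathrm{size}(f)$ with error probability below $1/3$. Repeating it polynomially many times, taking the majority, and fixing the random bits gives a circuit that is correct on every instance. ∎

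## 5 More on the Reduction

### 5.1 The Refined Low-Degree Conjecture

Conjecture 4.6 of [KWB19] proposes that a bounded low-degree likelihood ratio at *any* degree $\omega(1)$ already excludes polynomial time, although efficient algorithms routinely use degree $\log n$. For tensor PCA with the Rademacher prior, such a bound forces $\lambda=o(n^{-p/4})$, by their Theorem 3.3(ii). Corollary 1.6 therefore confirms this prediction, under non-uniform ETH, for separation by polynomial tests of degree up to $n^c$.

### 5.2 Limitations

Our results do not prove that tensor PCA is hard for all algorithms, and general forms of the low-degree conjecture are false [BHJK25, Mao26]. We make two restrictions.

The first is on the degree. Our constant $c$ is small, and the results are informative when $D\le n^c$. For much larger $D$, the bound of [KWB19] already excludes tests of degree $n^c$.

Some polynomial bound on the degree is necessary. Take the Gaussian prior, a unit vector $u$, and an even integer $j$. The normalized Hermite polynomial of degree $j$ in $\langle u^{\otimes p},Y\rangle$ is easy to evaluate, and its advantage is
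$$\frac{\lambda^j(pj-1)!!}{\sqrt{j!}}\ge\big(\lambda j^{(p-1)/2}\big)^j.$$
For $j\approx n^{0.9}$ and $\lambda=n^{-p/4-0.1}$, this diverges. The divergence comes from rare spikes aligned with $u$, and the polynomial does not solve the detection problem.

**Question 5.1.** Can the degree restriction be relaxed substantially for tests that achieve strong separation?

The second restriction is on precision. An algorithm might compute the sign or a few leading digits of a polynomial without being an evaluator in our sense.

**Question 5.2.** Does Corollary 1.5 hold for evaluation to within $n^{-O(1)}$?

## A Omitted Proofs

We write $e(S)$ for the number of edges spanned by a vertex set $S$, and call $e(S)/|S|$ its *density*.

### A.1 Counting Diagrams

*Proof of Lemma 2.3.* An isomorphism class of multigraphs accounts for at most $s!\,C^s$ diagrams. So we count isomorphism classes of multigraphs $G$ with $s$ vertices, maximum degree at most $p$, and $t(G)\le t$.

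The *kernel* of a multigraph is obtained by repeatedly deleting vertices of degree at most one, deleting cycle components, and suppressing vertices of degree two. At most $C^v$ classes with $v$ vertices and maximum degree at most $p$ have a given kernel, since it suffices to specify subdivisions, cycles and forests. The *excess* of a multigraph is its number of edges minus its number of vertices. Taking the kernel preserves the excess if every component contains a cycle.

Let $G_0$ be the kernel of $G$. Its excess is at most $(p-2)s/2$. Call a connected vertex set $S$ *dense* if $|S|\le3pR$ and $e(S)>1.01|S|$.

Given $G_i$, with $v_i$ vertices, take a maximal family of disjoint dense sets. Stop if $G_i$ is empty or if the family covers fewer than $v_i/(10p)$ vertices. Otherwise, delete edges within each set to leave it connected with exactly one cycle, and let $G_{i+1}$ be the kernel of the result.

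The number $z_i$ of deleted edges is at least $v_i/(1000p)$, and the excess drops by exactly $z_i$. Hence
$$\sum_iz_i\le\frac{(p-2)s}2,\qquad\sum_iv_i\le Cs.$$
To recover $G_i$ from $G_{i+1}$, we undo the kernel operation, mark the retained edges within the dense sets, and specify one endpoint of each deleted edge. This takes $C^{v_i}$ choices in all. Each remaining endpoint has at most $3pR$ choices. The sequence $(v_i,z_i)_i$ has at most $C^s$ possibilities. So, given the final graph, there are at most $C^sR^{(p-2)s/2}$ possibilities for $G$.

It remains to show that the final graph has $v\le3pt$ vertices, since there are at most $d^{Ct}$ such graphs. Assume $v>0$ and delete the covered vertices. At least $1.4v$ edges remain, and by maximality every set of at most $3pR$ vertices now has density at most $1.01$.

Let $U$ be an inclusion-minimal maximizer of $e(U)-1.2|U|$. The maximum is at least $0.2v$. Every nonempty $S\subseteq U$ meets more than $1.2|S|$ of the edges within $U$. Thus the graph on $U$ has no vertex of degree at most one, no cycle component, and no five consecutive vertices of degree two. It is therefore a subdivision of its kernel $\Gamma'$, with at most four new vertices per edge.

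Suppose a set $S$ of at most $R$ vertices spans $j$ edges in $\Gamma'$. Adding the at most $4j$ subdividing vertices gives a set of size at most $3pR$. It follows that $j\le1.01|S|+0.04j$, so $\Gamma'$ is sparse. Since $G$ contains a subdivision of $\Gamma'$, the graph $\Gamma'$ has at most $t$ vertices. Its excess is then at most $pt/2$ and at least $0.2v$, which gives $v\le3pt$. ∎

### A.2 Routing

The proof combines passing to a weakly expanding subgraph, as in [KS96, Mon15], with dependent random choice [FS11].

*Proof of Lemma 3.1.* Let $\alpha=\varepsilon/30$. On $[1,d]$, define the increasing function
$$\psi(x)=\frac{\log x}{10\log d}-\frac1{10\log(ex)}\in[-0.1,0.1].$$
Choose a nonempty set $U$ maximizing $e(U)/|U|-\psi(|U|)$. Let $N=|U|$, and let $\rho$ be its density. Then $\rho\ge1.2$, so sparsity gives $N>R$. In particular $N$ is large and $K\le N^{1-13\alpha}$.

Every set of at most $N^{1-\alpha}$ vertices has density at most $\rho-\eta$, where
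$$\eta=\psi(N)-\psi(N^{1-\alpha})\ge\frac{\alpha\log N}{10\log d}+\frac\alpha{40\log N}.$$
Put $L=\lceil2p\log N/\eta\rceil\le C\min\{\log d,\log^2N\}$.

**Many pairs are close.** Delete any set of at most $N^{1-\alpha}$ vertices from $U$, and let $U'$ be a densest subset of what remains. Its density satisfies $\rho'\ge\rho-pN^{-\alpha}\ge\rho-\eta/2$. Every $S\subseteq U'$ meets at least $\rho'|S|$ edges within $U'$, and these lie in its closed neighborhood $S^+$ in $U'$. If $|S^+|\le N^{1-\alpha}$, then $\rho'|S|\le(\rho-\eta)|S^+|$, and so
$$|S^+|\ge(1+\eta/p)|S|.$$
Every ball of radius $L$ in $U'$ therefore has more than $N^{1-\alpha}$ vertices. Thus at least $N^{2-2\alpha}/3$ pairs are joined by paths of length at most $L$ that avoid the deleted set.

**Spreading the paths.** Greedily choose such paths for distinct pairs, always avoiding vertices that already lie on $N$ chosen paths. While fewer than $N^{2-2\alpha}/4$ paths have been chosen, at most $(L+1)N^{1-2\alpha}\le N^{1-\alpha}$ vertices must be avoided, so the process can continue. The chosen pairs form a graph, which has a subgraph $J$ of minimum degree at least $\mu=N^{1-2\alpha}/4$.

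**Placing the pattern.** Choose a uniform vertex $z$ of $J$. Let the $\phi(v)$ be independent uniform $J$-neighbors of $z$. For each edge $e=uv$ of $P$, choose a uniform common $J$-neighbor $y_e$ of $\phi(u)$ and $\phi(v)$. Route $e$ along the chosen paths for the pairs $\{\phi(u),y_e\}$ and $\{y_e,\phi(v)\}$. We discard $e$ in three cases.

1. *The images of its endpoints have at most $N^{1-7\alpha}$ common neighbors.* A pair with $j$ common neighbors occurs with probability at most $j/\mu^3$, so this case has probability at most $64N^{-\alpha}$.
2. *One of its endpoints shares its image with another vertex.* This has probability at most $2K/\mu\le N^{-\alpha}$.
3. *Its route meets the route of an edge $e'$ that shares no endpoint with $e$ and is not in case 1.* Given $z$, the two routes are independent. A fixed vertex lies on the routes of at most $4N^2$ triples $(x,y,x')$, and each triple outside case 1 has conditional probability at most $\mu^{-2}N^{-1+7\alpha}$. So this case has probability at most $\Delta K(2L+1)\cdot64N^{-1+11\alpha}\le N^{-\alpha}$.

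Some outcome discards at most $CN^{-\alpha}K\le cK$ edges. Vertices with shared images have no surviving edges, so we may move them to distinct unused vertices. The surviving routes through any one vertex belong to pairwise adjacent edges of $P$, so there are at most $2\Delta$ of them. Finally, shorten each route to a path. ∎

### A.3 Near-Orthogonality of Matchings

*Proof of Lemma 4.2.* We use two standard facts about Wick products [Jan97, Chapter 3]. First, a product of complex Gaussians and their conjugates is the sum, over partial pairings, of the covariances of the pairs times the Wick product of the unpaired factors. Second, the inner product of two Wick products is the sum, over bijections between their factors, of the products of the inner products of corresponding factors.

By the first fact, $A(g_a)=\sum_M\varphi_M(a)$, summed over compatible $M$. Here $\varphi_M(a)$ vanishes unless $a$ is constant on each bond of $M$, in which case it is the Wick-ordered evaluation of $\operatorname{tr}_MA$ on the open legs. Let $\langle\cdot,\cdot\rangle$ be the inner product given by the first expression in the lemma, and let $X_M^2$ be the summand of the second, with $X_M\ge0$.

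By the second fact, $\langle\varphi_M,\varphi_{M'}\rangle$ is a sum over bijections $\chi$ from the open legs of $M$ to those of $M'$ that preserve glues and signs. Partition the legs into the classes generated by $M$, $M'$ and the relations $l\sim\chi(l)$. A labeling contributes to the term $\chi$ only when it is constant on classes. It then contributes at most $\|\operatorname{tr}_MA\|\,\|\operatorname{tr}_{M'}A\|\prod_lm_l^{-1/2}$ in absolute value.

Consider a class with $j$ legs and $m'$ available labels. Since $\chi$ is a bijection within the class, $M$ and $M'$ divide it into the same number $u\ge j/2$ of bonds and open legs. The weighted number of labelings of the class is $(m')^{1-j/2}$, while the corresponding factor in $X_MX_{M'}$ is $(m')^{u-j/2}$.

If $u=1$, these agree, and the class is a common bond or a common open leg fixed by $\chi$. Otherwise we call the class nontrivial, and the ratio is $(m')^{1-u}\le m_0^{-j/4}$.

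The term with $M'=M$ and $\chi$ the identity equals $X_M^2$. Given $M$, at most $(pd)^{3j}$ pairs $(M',\chi)$ have exactly $j$ legs in nontrivial classes. Using $2X_MX_{M'}\le X_M^2+X_{M'}^2$, the remaining terms sum in absolute value to at most
$$\sum_{j\ge1}\big((pd)^3m_0^{-1/4}\big)^j\sum_MX_M^2\le\frac12\sum_MX_M^2.\qquad∎$$

### A.4 Consequences of Worst-Case Hardness

**Fact A.1.** There are absolute constants $\Delta,\gamma,q_0$ such that 3SAT with at most $w$ variables and clauses has the following reductions to $\mathsf{Gap}$ on $(\Delta,\gamma)$-patterns.

(a) In time $\mathrm{poly}(w)$, it reduces to $\mathsf{Gap}(P_w,q_0)$, where $P_w$ has $w^{1+o(1)}$ vertices and depends only on $w$.

(b) For each fixed $k$, in time $O_k(\mathrm{poly}(q,w))$, it reduces to $\mathsf{Gap}(P,q)$, where $P$ has $k^{1+o(1)}$ vertices and $q=2^{w/k^{1-o(1)}}$. Here $o(1)$ refers to $k\to\infty$.

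We recall how these follow from the literature. A non-adaptive, constant-query PCP with perfect completeness, constant soundness and $N$ random strings gives a gap instance on a pattern with $O(N)$ vertices. One passes to the constraint–variable graph, reduces degrees using expanders, and adds trivial constraints to obtain a regular expander [Din07, Preprocessing Lemma]. The resulting graph depends only on the query positions. Part (b) is then [GLR+24, Theorems 1.8 and 4.2].

For (a), sorting networks give a circuit of size $w^{1+o(1)}$ that takes both a formula $F$ and an assignment $z$ as inputs and checks that $z$ satisfies $F$ [FJ12, proof of Lemma 1]. Encode $F$ with a systematic code of constant relative distance and linear encoding size [Spi96]. This gives a circuit of size $w^{1+o(1)}$, depending only on $w$, that accepts exactly the pairs $(\mathrm{Enc}(F),z)$ with $z$ satisfying $F$.

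By [BGH+06, Theorem 3.3], this circuit has a constant-query PCP of proximity using $(1+o(1))\log_2w$ random bits, for any fixed proximity parameter. Substitute the bits of $\mathrm{Enc}(F)$ into the verifier's predicates, keeping its query positions. If $F$ is unsatisfiable, every pair $(\mathrm{Enc}(F),z)$ has constant relative distance from all accepted inputs, so the verifier rejects with constant probability.

*Proof of Corollary 1.5.* Apply Theorem 1.4 with $\varepsilon=1/2$ and $D=n^{4\delta/(p-2)}$. Given $w$, choose $n=\mathrm{poly}(w)$ so that $P_w$ has at most $\sqrt D$ vertices. By Fact A.1(a), evaluators of polynomial size would give circuits of polynomial size for 3SAT. ∎

*Proof of Corollary 1.6.* We may assume $\varepsilon<1$. Apply Theorem 1.4 with $\varepsilon/3$ in place of $\varepsilon$, and suppose that $\mathrm{size}(f_n)<n^{D^{1-\varepsilon}}$ for all large $n$.

If $D=n^\delta$, then given $w$, choose the least $n$ for which $P_w$ has at most $D^{1-\varepsilon/3}$ vertices. Fact A.1(a) gives circuits for 3SAT of size $\mathrm{poly}(w)+n^{B+D^{1-\varepsilon}}=2^{o(w)}$.

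If $D$ is constant, apply Fact A.1(b) with $k=\lfloor D^{1-\varepsilon/2}\rfloor$, and take $n=\lceil q^{1/c}\rceil$. For large $D_0$, the pattern has at most $D^{1-\varepsilon/3}$ vertices. There are only finitely many such patterns, so we may include a circuit for each. The total size is $O(2^{wD^{-\varepsilon/2+o(1)}})$, where $o(1)$ refers to $D\to\infty$.

For large $D_0$, both cases contradict non-uniform ETH. Finally, if $\lambda=o(n^{-p/4})$, then (1) eventually holds for every constant $D$, which gives the last assertion. ∎
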